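# GAP-FREE QUADRATIC CONVERGENCE AND SHARP ITERATION COMPLEXITY FOR THE GENERALIZED FOLEY–SAMMON DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Foley–Sammon transform reduces the dimension of labeled data by maximizing a ratio of two traces over $m\times l$ matrices with orthonormal columns. Its standard solver computes one dominant eigenspace per iteration. Zhang, Liao and Ng proved that this iteration converges quadratically if there is an eigenvalue gap at the solution, the starting point is close enough, and the computed eigenspaces are accurate enough. We make two contributions. First, we prove Q-quadratic convergence of the objective values and of the distance to the solution set with no gap assumption, from every starting point, with explicit constants, and under a weaker inexactness rule. Second, we determine the worst-case number of iterations needed to reduce the error by a factor $\varepsilon$. For a fixed bound $\kappa>1$ on the condition number of the denominator matrix, it is
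$$(m-1)\Big[\log_2\Big(1+\frac{\ln(1/\varepsilon)}{(m-1)\ln m}\Big)+O_\kappa(1)\Big],$$
uniformly in $m>l\ge1$ and $0<\varepsilon<1$. Thus the count is doubly logarithmic in $1/\varepsilon$ however the eigenvalues cluster, and its leading constant is exactly $m-1$.

**Key words.** Linear discriminant analysis, Foley–Sammon transform, trace ratio, multiple eigenvalues, quadratic convergence, iteration complexity

**AMS subject classifications.** 65F15, 65Y20, 62H30, 90C32

## 1. Introduction.

**1.1. Background of the trace ratio model.** Linear discriminant analysis seeks a few directions along which the classes of a data set are far apart relative to their internal spread. Measuring both quantities by traces, and requiring orthonormal directions, gives the generalized Foley–Sammon transform (GFST) [6, 18]:
$$\psi^*=\max_{V\in\mathbb R^{m\times l},\ V^TV=I_l}\psi(V),\qquad \psi(V)=\frac{\operatorname{tr}(V^TBV)}{\operatorname{tr}(V^TWV)}.\tag{1.1}$$
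Here $1\le l<m$, the matrix $B$ is symmetric positive semidefinite, and $W$ is symmetric positive definite. In applications they are the between-class and the (possibly regularized) within-class scatter matrices. Write $E_\psi=B-\psi W$ and $E^*=E_{\psi^*}$. The usual solver is the following iteration of Wang et al. [18].

---

**Algorithm 1** The trace ratio iteration

1. Choose $V_0$ with $V_0^TV_0=I_l$.
2. For $k=0,1,\dots$, put $\psi_k=\psi(V_k)$, and let the columns of $V_{k+1}$ be orthonormal eigenvectors for the $l$ largest eigenvalues of $E_{\psi_k}$.

---

This is an instance of Dinkelbach's method [4, 15], and also a scalar Newton method [11]. Throughout the paper,
$$P_k=V_kV_k^T,\qquad e_k=\psi^*-\psi_k,\qquad \Delta_k=\psi_{k+1}-\psi_k.$$

Zhang, Liao and Ng [20] proved that Algorithm 1 converges globally at a linear rate. Their main convergence result [20, Theorem 5.4 and Corollary 5.5] assumes the gap condition
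$$\delta:=\lambda_l(E^*)-\lambda_{l+1}(E^*)>0,\tag{1.2}$$
where eigenvalues are in nonincreasing order. It gives quadratic convergence when $V_0$ is sufficiently close to a solution and, for a sufficiently small $\eta$, one of the rules
$$\|P_{k+1}-\widetilde P_{k+1}\|_2\le\eta|\Delta_k|,\tag{1.3}$$
$$\|P_{k+1}-\widetilde P_{k+1}\|_2\le\eta|\operatorname{tr}(E_{\psi_k}P_{k+1})|\tag{1.4}$$
holds. Here $\widetilde P_{k+1}$ is the projector produced by an exact step from $\psi_k$.

Cai, Zhang, Bai and Li [3] rederived local quadratic convergence from a general theory of self-consistent field iterations. Jia and Lai [7] studied the global and local quadratic convergence of the values $\psi_k$, and Beck and Sharon [1] gave further rate estimates. Without (1.2), Zhang, Liao and Ng [21] proved superlinear convergence and described the limit points. A recent overview is [5, Section 2].

For general fractional programs with denominators bounded above and away from zero, Wang, Chen and Xia [19] showed that the minimax error after $k$ subproblem solves is $\exp(-k\ln k+O(k))$, and that Newton's method attains it. For (1.1), this gives a gap-independent count of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

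In exact arithmetic, the asymptotic statement $e_{k+1}=O(e_k^2)$ can also be deduced without (1.2) from the strong semismoothness of eigenvalues [12, 16] or from their analyticity [9]. We do not claim that statement as new. It does not say when the quadratic regime begins, so it gives no uniform iteration count.

**1.2. Main contributions.** Our first main result, Theorem 4.2, is global and needs no gap. In exact arithmetic it gives
$$e_{k+1}\le\frac{\min\{l,m-l\}\,\big(\lambda_1(W)-\lambda_m(W)\big)^2}{\delta_+\sum_{i=1}^l\lambda_{m+1-i}(W)}\;e_k^2\qquad\text{for all }k\ge0.$$
Here $\delta_+=\delta$ if (1.2) holds. Otherwise $\delta_+$ is the distance from $\lambda_l(E^*)$ to the nearest different eigenvalue of $E^*$. The distance to the solution set satisfies a quadratic recursion as well.

The theorem permits a backward error of order $\Delta_k$ together with a trace error of order $\Delta_k^2$ in each eigenproblem. In particular, it covers (1.3) and (1.4) with every $\eta$, provided the computed values do not decrease. That proviso is automatic below an explicit threshold on $\eta$. We also show that the exact iteration either terminates or has order exactly two.

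The quadratic constant is large when $\delta_+$ is small. Our second main result, Theorem 5.5, determines how much this can cost. Over all problems of order $m$ in which the condition number of $W$ is at most $\kappa>1$, the worst-case iteration count is
$$(m-1)\log_2\ln(1/\varepsilon)+O_{m,\kappa}(1)\qquad(\varepsilon\to0).$$
The more precise formula in the abstract is uniform in $m$. The upper bound extends to inexact computations. The lower bound holds for every $l$, on problems that satisfy (1.2).

**1.3. Paper organization.** Section 2 collects facts about projectors. Section 3 describes nearly optimal subspaces and derives the basic perturbation estimate. Section 4 proves quadratic convergence, and Section 5 proves the matching complexity bounds. Section 6 turns the inexactness rule into a residual test, and Section 7 concludes.

## 2. Preliminaries.

For a symmetric $C\in\mathbb R^{m\times m}$, let $\operatorname{spr}(C)=\lambda_1(C)-\lambda_m(C)$. This is a seminorm. Put
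$$r=\min\{l,m-l\},\quad \omega=\operatorname{spr}(W),\quad w_-=\sum_{i=1}^l\lambda_{m+1-i}(W),\quad w_+=\sum_{i=1}^l\lambda_i(W),\quad \gamma=\frac{w_-}{w_+}.$$
If $\lambda_1(W)/\lambda_m(W)\le\kappa$, then
$$1/\gamma\le\kappa,\qquad r\omega/w_-\le\kappa-1.\tag{2.1}$$

Let $\mathcal G$ be the compact set of orthogonal projectors of rank $l$ on $\mathbb R^m$. We regard $\psi$ as the function $\operatorname{tr}(BP)/\operatorname{tr}(WP)$ on $\mathcal G$. Its denominator lies in $[w_-,w_+]$. We exclude the trivial case in which $\psi$ is constant. Distances are measured by
$$\operatorname{dist}_F(P,Q)=\|P-Q\|_F/\sqrt2=\big(l-\operatorname{tr}(PQ)\big)^{1/2}.$$

**DEFINITION 2.1.** Let $\xi\ge0$. A projector $P\in\mathcal G$ is *$\xi$-dominant* for a symmetric matrix $C$ if $\operatorname{tr}(CP)\ge\operatorname{tr}(CQ)-\xi$ for all $Q\in\mathcal G$. It is *dominant* if this holds with $\xi=0$.

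By Ky Fan's maximum principle, a projector is dominant exactly when its range is spanned by eigenvectors for the $l$ largest eigenvalues. The next lemma is standard. The decomposition (2.3) is used, for example, by Reiss and Wahl [14].

**LEMMA 2.2.** *Let $C$ be symmetric and let $P,Q\in\mathcal G$.*

*(i) We have $\|P-Q\|_2\le\operatorname{dist}_F(P,Q)\le\sqrt r\,\|P-Q\|_2\le\sqrt r$ and*
$$|\operatorname{tr}(C(P-Q))|\le\sqrt r\,\operatorname{spr}(C)\operatorname{dist}_F(P,Q)\le r\operatorname{spr}(C).\tag{2.2}$$

*(ii) Suppose $Q$ is dominant for $C$. Choose orthonormal $u_1,\dots,u_m$ with $Cu_i=\lambda_i(C)u_i$, the first $l$ of which span the range of $Q$. Put $z_i=\|(P-Q)u_i\|_2^2$. Then $z_i=|u_i^T(P-Q)u_i|$ and $\sum_{i\le l}z_i=\sum_{i>l}z_i=\operatorname{dist}_F(P,Q)^2$. For every $\sigma\in[\lambda_{l+1}(C),\lambda_l(C)]$,*
$$\operatorname{tr}(C(Q-P))=\sum_{i=1}^m|\lambda_i(C)-\sigma|z_i=\big\||C-\sigma I|^{1/2}(P-Q)\big\|_F^2\le\operatorname{spr}(C)\operatorname{dist}_F(P,Q)^2.\tag{2.3}$$

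*Proof.* The nonzero eigenvalues of $P-Q$ form at most $r$ pairs $\pm\sin\phi_i$, where the $\phi_i$ are principal angles. Hence $\operatorname{dist}_F(P,Q)^2=\sum_i\sin^2\phi_i$, which gives the first assertion. Since $\operatorname{tr}(P-Q)=0$, we may shift $C$ so that $\|C\|_2=\operatorname{spr}(C)/2$. The left side of (2.2) is then at most $\operatorname{spr}(C)\sum_i\sin\phi_i$, and the Cauchy–Schwarz inequality finishes (i).

For (ii), expansion gives $z_i=1-u_i^TPu_i$ for $i\le l$ and $z_i=u_i^TPu_i$ for $i>l$. Both partial sums equal $l-\operatorname{tr}(PQ)$. Also,
$$\operatorname{tr}(C(Q-P))=\sum_{i\le l}\lambda_i(C)z_i-\sum_{i>l}\lambda_i(C)z_i.$$
Because the partial sums agree, we may subtract $\sigma$ from every eigenvalue here. This yields (2.3). $\square$

## 3. Characterization of nearly optimal subspaces.

Write $\lambda_i=\lambda_i(E^*)$, $\Lambda=\operatorname{spr}(E^*)$ and $\sigma=(\lambda_l+\lambda_{l+1})/2$. From now on, $\delta=\lambda_l-\lambda_{l+1}$ may be zero. Define the loss
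$$L(P)=-\operatorname{tr}(E^*P)=(\psi^*-\psi(P))\operatorname{tr}(WP).\tag{3.1}$$
It is nonnegative and vanishes exactly on the set $\mathcal S^*\subset\mathcal G$ of global solutions. Thus $\mathcal S^*$ consists of the dominant projectors of $E^*$, as in [20, Theorem 3.4].

In place of the single gap $\delta$, we use the *spectral distances*
$$d_i=\lambda_i-\lambda_{l+1}\quad(i\le l),\qquad d_i=\lambda_l-\lambda_i\quad(i>l).$$
They satisfy
$$d_i\ge d_l=d_{l+1}=\delta,\qquad |\lambda_i-\sigma|=d_i-\frac\delta2\in\Big[\frac{d_i}2,d_i\Big],\qquad \max_id_i\le\Lambda\le2\max_id_i.\tag{3.2}$$
In particular, they take at most $m-1$ distinct values. Some $d_i$ is positive, since $\psi$ is not constant. For $d\ge0$, let
$$\nu(d)=\min\{d_i:d_i>d\},\qquad \delta_+=\nu(0),$$
with the conventions $\min\emptyset=\infty$ and $1/\infty=0$.

Fix orthonormal eigenvectors $u_i$ of $E^*$ for the $\lambda_i$, and put $P^*=\sum_{i\le l}u_iu_i^T$. Define
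$$\mathcal S_d=\{Q\in\mathcal G:\ Qu_i=P^*u_i\text{ whenever }d_i>d\}.$$
This compact set contains $P^*$. Its members may rotate freely within the cluster of eigenvectors with $d_i\le d$.

The next lemma is a global growth estimate for every $d$. For $d=0<\delta$, it is the curvature lemma of Vu and Lei [17]. A local error bound without a gap was proved by Liu, Wu and So [10].

**LEMMA 3.1.** *For all $d\ge0$, $Q\in\mathcal S_d$ and $P\in\mathcal G$,*
$$L(Q)\le2rd,\qquad \operatorname{dist}_F(P,\mathcal S_d)^2\le L(P)/\nu(d).\tag{3.3}$$
*In particular, $\mathcal S_0=\mathcal S^*$ and*
$$\delta_+\operatorname{dist}_F(P,\mathcal S^*)^2\le L(P)\le\Lambda\operatorname{dist}_F(P,\mathcal S^*)^2.\tag{3.4}$$

*Proof.* Apply Lemma 2.2(ii) to $E^*$, with dominant projector $P^*$. For $Q\in\mathcal S_d$, only indices with $d_i\le d$ contribute to (2.3). Hence $L(Q)\le2d\operatorname{dist}_F(Q,P^*)^2\le2rd$.

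If $\nu(d)=\infty$, then $\mathcal S_d=\mathcal G$ and the second inequality is trivial. Otherwise, let $\Pi_+$, $\Pi_0$ and $\Pi_-$ project onto the spans of
$$\{u_i:i\le l,\ d_i>d\},\qquad\{u_i:d_i\le d\},\qquad\{u_i:i>l,\ d_i>d\},$$
respectively. Put $p=\operatorname{rank}\Pi_+$.

The space $\operatorname{range}(P)\cap\ker\Pi_+$ has dimension at least $l-p$. Let $X$ project onto an $(l-p)$-dimensional subspace of it. Since $\operatorname{rank}\Pi_0\ge l-p$, some $(l-p)$-dimensional subspace of $\operatorname{range}(\Pi_0)$ contains $\operatorname{range}(\Pi_0X)$. Let $Y$ project onto that subspace. Then $\Pi_++Y\in\mathcal S_d$ and $YX=Y\Pi_0X=\Pi_0X$. Using $X\preceq P$ twice, we obtain
$$\operatorname{tr}(PY)\ge\operatorname{tr}(XY)=\operatorname{tr}(X\Pi_0)=l-p-\operatorname{tr}(X\Pi_-)\ge l-p-\operatorname{tr}(P\Pi_-).$$
With $z_i=\|(P-P^*)u_i\|_2^2$ and $S=\operatorname{dist}_F(P,\mathcal S_d)^2$, it follows that
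$$S\le l-\operatorname{tr}(P(\Pi_++Y))\le p-\operatorname{tr}(P\Pi_+)+\operatorname{tr}(P\Pi_-)=\sum_{d_i>d}z_i.$$
Also $S\le\operatorname{dist}_F(P,P^*)^2$. By (2.3) and (3.2),
$$L(P)=\sum_i(d_i-\delta)z_i+\delta\operatorname{dist}_F(P,P^*)^2\ge(\nu(d)-\delta)S+\delta S=\nu(d)S.$$
This proves (3.3).

Taking $d=0$ gives $\mathcal S_0=\mathcal S^*$ and the left inequality in (3.4). The right inequality is (2.3) at a nearest point of $\mathcal S^*$. $\square$

We now apply the familiar principle that quadratic growth implies stability of maximizers [2, Section 4.4]. Related bounds for principal component analysis appear in [14].

**THEOREM 3.2.** *Let $H$ be symmetric, and let $P$ be $\xi$-dominant for $E^*+H$. For every $d\ge0$,*
$$L(P)\le4rd+\frac{r\operatorname{spr}(H)^2}{\nu(d)}+2\xi.$$

*Proof.* Let $Q\in\mathcal S_d$ be nearest to $P$. By $\xi$-dominance, (2.2) and (3.3),
$$L(P)\le L(Q)+\operatorname{tr}(H(P-Q))+\xi\le2rd+\operatorname{spr}(H)\sqrt{rL(P)/\nu(d)}+\xi.$$
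The middle term on the right is at most $L(P)/2+r\operatorname{spr}(H)^2/(2\nu(d))$. Rearranging proves the claim. $\square$

## 4. Convergence analysis.

**4.1. Global and quadratic convergence.** One definition covers all the computations that we consider.

**DEFINITION 4.1.** Let $\beta,\theta\ge0$. A sequence $\{P_k\}\subset\mathcal G$ is *$(\beta,\theta)$-admissible* if, for every $k$, we have $\Delta_k\ge0$ and there is a symmetric $F_k$ such that
$$\operatorname{spr}(F_k)\le\beta\Delta_k\qquad\text{and}\qquad P_{k+1}\text{ is }\theta\Delta_k^2\text{-dominant for }E_{\psi_k}+F_k.$$

Every exact run of Algorithm 1 is $(0,0)$-admissible, because
$$\Delta_k\operatorname{tr}(WP_{k+1})=\operatorname{tr}(E_{\psi_k}P_{k+1})\ge\operatorname{tr}(E_{\psi_k}P_k)=0.$$
Every admissible sequence satisfies $0\le\Delta_k\le e_k\le e_0$.

**THEOREM 4.2.** *Let $\{P_k\}$ be $(\beta,\theta)$-admissible, with arbitrary $P_0\in\mathcal G$ and arbitrary $\beta,\theta\ge0$. Put*
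$$\widehat\gamma=\frac{w_-}{w_++r\beta+\theta e_0},\qquad K=\frac1{w_-}\Big(\frac{r(\omega+\beta)^2}{\delta_+}+2\theta\Big).$$
*Then $e_k\to0$ and $\operatorname{dist}_F(P_k,\mathcal S^*)\to0$. For every $k\ge0$,*
$$e_{k+1}\le\min\{(1-\widehat\gamma)e_k,\ Ke_k^2\},\tag{4.1}$$
$$\operatorname{dist}_F(P_{k+1},\mathcal S^*)\le\Lambda\sqrt{\frac K{w_-\delta_+}}\;\operatorname{dist}_F(P_k,\mathcal S^*)^2.\tag{4.2}$$

*Proof.* Compare $P_{k+1}$ with $P^*$ in Definition 4.1, and apply (2.2) to $F_k$. This gives
$$\Delta_k\operatorname{tr}(WP_{k+1})\ge e_k\operatorname{tr}(WP^*)-r\beta\Delta_k-\theta\Delta_k^2.$$
Hence $\Delta_k\ge\widehat\gamma e_k$, which is the linear bound in (4.1). So $e_k\to0$, and the distance tends to zero by (3.1) and (3.4).

Next, $E_{\psi_k}+F_k=E^*+H$ with $H=e_kW+F_k$, and $\operatorname{spr}(H)\le(\omega+\beta)e_k$. Theorem 3.2 gives, for every $d\ge0$,
$$w_-e_{k+1}\le L(P_{k+1})\le4rd+\Big(\frac{r(\omega+\beta)^2}{\nu(d)}+2\theta\Big)e_k^2.\tag{4.3}$$
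The choice $d=0$ completes (4.1). Together with (3.4), it also gives
$$\delta_+\operatorname{dist}_F(P_{k+1},\mathcal S^*)^2\le w_-Ke_k^2.$$
Substituting $w_-e_k\le L(P_k)\le\Lambda\operatorname{dist}_F(P_k,\mathcal S^*)^2$ proves (4.2). $\square$

**COROLLARY 4.3.** *Suppose (1.3) holds for all $k$, where $\widetilde P_{k+1}$ is any dominant projector of $E_{\psi_k}$. Put $\theta=r\eta^2\max\{\operatorname{spr}(B),\Lambda\}$.*

*(i) If $\{\psi_k\}$ is nondecreasing, then $\{P_k\}$ is $(0,\theta)$-admissible, whatever the size of $\eta$.*

*(ii) If $\theta\psi^*<w_-$, then $\{\psi_k\}$ is nondecreasing.*

*Both statements hold for (1.4), with $\eta$ replaced by $\eta w_+$ in the definition of $\theta$.*

*Proof.* Since $0\le\psi_k\le\psi^*$, convexity gives $\operatorname{spr}(E_{\psi_k})\le\max\{\operatorname{spr}(B),\Lambda\}$. By Lemma 2.2 and (1.3),
$$\operatorname{tr}(E_{\psi_k}(\widetilde P_{k+1}-P_{k+1}))\le\theta\Delta_k^2.$$
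This proves (i). Since $\operatorname{tr}(E_{\psi_k}\widetilde P_{k+1})\ge0$, it also gives $\Delta_k\operatorname{tr}(WP_{k+1})\ge-\theta\Delta_k^2$. If $\Delta_k<0$, then $w_-\le\theta|\Delta_k|\le\theta\psi^*$, which proves (ii). The last statement follows from $|\operatorname{tr}(E_{\psi_k}P_{k+1})|\le w_+|\Delta_k|$. $\square$

Under (1.2), $\mathcal S^*=\{P^*\}$. Thus Theorem 4.2 and Corollary 4.3 contain [20, Theorem 5.4 and Corollary 5.5].

Neither power of $\Delta_k$ in Definition 4.1 can be lowered. Take $m=2$, $l=1$, $W=I$ and $B=\operatorname{diag}(1,0)$. For $1<p<2$, choose projectors with $e_0=1/2$ and $e_{k+1}=e_k^p$. Then $P_{k+1}$ is $e_{k+1}$-dominant for $E_{\psi_k}$, and $e_{k+1}=O(\Delta_k^p)$. It is also dominant for $E_{\psi_k}+F_k$ with $F_k=P_{k+1}-B$, and $\operatorname{spr}(F_k)=2\sqrt{e_{k+1}}=O(\Delta_k^{p/2})$. Yet the order of convergence is only $p$.

**4.2. Exact order and the limiting subspace.** We use Rellich's theorem [9, Section II.6]: a real symmetric pencil $E^*+tW$ has eigenvalues and an orthonormal eigenbasis that are real analytic in $t\in\mathbb R$. Kangal and Mengi [8] use analytic eigenvalue branches in a similar spirit for nonsmooth eigenvalue optimization.

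**THEOREM 4.4.** *(i) For the exact iteration, either $e_k=0$ for some $k$, or $e_{k+1}/e_k^2$ has a finite positive limit. If $e_0>0$, the first alternative requires that $B$ and $W$ have a common invariant subspace of dimension $l$.*

*(ii) Let $\{P_k\}$ be as in Corollary 4.3(i). Suppose that $e_k>0$ for all $k$, and that $E_{\psi_k}$ has a unique dominant projector for infinitely many $k$. Then $P_k$ converges Q-quadratically to a single point of $\mathcal S^*$.*

*Proof.* Two analytic eigenvalue branches of $E^*+tW$ either coincide or differ for all small $t>0$. We can therefore number the branches in nonincreasing order throughout some interval $[0,t_0]$. Let $Q(t)$ project onto the first $l$ analytic eigenvectors. It is analytic and dominant on $[0,t_0]$. In particular, $Q(0)\in\mathcal S^*$, and (2.3) gives
$$L(Q(t))=qt^2+O(t^3),\qquad q=\big\||E^*-\sigma I|^{1/2}Q'(0)\big\|_F^2.$$

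The function $g(t)=\max_{P\in\mathcal G}\{-L(P)+t\operatorname{tr}(WP)\}$ is analytic on $(0,t_0)$. The affine function belonging to any maximizer at such a $t$ is the tangent to $g$ there. Hence all dominant projectors at that $t$ have the same $L(P)$ and the same $\operatorname{tr}(WP)$. For a nonterminating exact run and large $k$, we obtain
$$\frac{e_{k+1}}{e_k^2}=\frac{L(Q(e_k))}{e_k^2\operatorname{tr}(WQ(e_k))}\longrightarrow\frac q{\operatorname{tr}(WQ(0))}.$$

Suppose $q=0$. Then $(E^*-\sigma I)Q'(0)=0$, and transposition shows that $E^*$ commutes with $Q'(0)$. Differentiating $(E^*+tW)Q(t)=Q(t)(E^*+tW)$ at zero shows that $W$ commutes with $Q(0)$. So $Q(0)$ commutes with every $E^*+tW$.

If $Q(0)$ is not dominant at some $t\in(0,t_0)$, then $E^*+tW$ has unit eigenvectors $u\in\operatorname{range}Q(0)$ and $v\in\ker Q(0)$ with eigenvalues $a<b$. If $a<\lambda_l(E^*+tW)$, then $Q(t)u=0$. Otherwise $b>\lambda_l(E^*+tW)$, and $Q(t)v=v$. In both cases $\|Q(t)-Q(0)\|_2\ge1$, which is impossible for small $t$.

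Thus $Q(0)$ is dominant for all small $t>0$, and $L(P_{k+1})=L(Q(0))=0$ for large $k$. This contradicts nontermination, so $q>0$. Finally, if $e_k>0=e_{k+1}$, then $P_{k+1}$ commutes with both $E^*$ and $E^*+e_kW$, hence with $B$ and $W$. This proves (i).

In (ii), the hypothesis implies that branches $l$ and $l+1$ do not coincide. Hence $\widetilde P_{k+1}=Q(e_k)$ for all large $k$. By (1.3) and (2.3),
$$\|P_{k+1}-Q(0)\|_2\le\eta e_k+\|Q(e_k)-Q(0)\|_2=O(e_k),\qquad w_-e_k\le r\Lambda\|P_k-Q(0)\|_2^2.$$
These two estimates prove (ii). $\square$

## 5. Iteration complexity.

Let $0<\varepsilon<1$ and put $k_\varepsilon=\min\{k:e_k\le\varepsilon e_0\}$. We assume $e_0>0$, since otherwise $k_\varepsilon=0$.

**5.1. An upper bound independent of the gap.** For an admissible sequence, put $\vartheta=\theta e_0/w_-$. Let $\rho_k=e_{k+1}/e_k$ if $e_k>0$, and $\rho_k=0$ otherwise.

The first lemma limits the number of slow steps. Charging such steps to a decrease in the denominator is a classical idea for the Newton–Dinkelbach method; see Radzik [13] and the summability estimates in [19].

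**LEMMA 5.1.** *Every $(0,\theta)$-admissible sequence satisfies $\sum_{k\ge0}\ln(1+\rho_k)\le\ln(1/\gamma)+\vartheta$.*

*Proof.* Here $F_k$ is a multiple of $I$ and can be omitted. Write $w_k=\operatorname{tr}(WP_k)$. Comparing $P_{k+1}$ with $P_{k+2}$ for the matrix $E_{\psi_k}$ gives
$$w_{k+2}(e_k-e_{k+2})\le w_{k+1}\Delta_k+\theta\Delta_k^2.$$
If $e_k>0$, then $\Delta_k>0$ by (4.1). Divide by $w_{k+2}\Delta_k$ and use $(1-ab)^2\ge(1-a^2)(1-b^2)$ to get
$$(1+\rho_k)\sqrt{\frac{1-\rho_{k+1}^2}{1-\rho_k^2}}\le\frac{1-\rho_k\rho_{k+1}}{1-\rho_k}\le\frac{w_{k+1}}{w_{k+2}}\exp\Big(\frac{\theta\Delta_k}{w_-}\Big).$$
For any $n$ with $e_n>0$, multiplication over $0\le k\le n$ yields
$$\sqrt{1-\rho_{n+1}^2}\;\prod_{k=0}^n(1+\rho_k)\le\gamma^{-1}\exp(\vartheta).$$
If there is a last such $n$, then $\rho_{n+1}=0$ and we are done. Otherwise let $n\to\infty$, noting that $\rho_n\to0$ by (4.1). $\square$

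The next theorem bounds $k_\varepsilon$ in terms of the number of scales occupied by the $d_i$. The scales themselves may be arbitrarily small.

**THEOREM 5.2.** *Suppose that all positive $d_i$ lie in $\bigcup_{j=1}^s[D_j/R,D_j]$, where $D_1>\dots>D_s>0$ and $R\ge1$. For a $(\beta,\theta)$-admissible sequence, put*
$$\chi=r(\omega+\beta)/w_-,\qquad M=1+16R\chi^2+4\vartheta.$$
*Then*
$$k_\varepsilon\le s\Big[\log_2\Big(1+\frac{\ln(1/\varepsilon)}{s\widehat\gamma}\Big)+3+\frac{\ln M}{\widehat\gamma}\Big].\tag{5.1}$$
*If $\beta=0$, then also*
$$k_\varepsilon\le s\Big[\log_2\Big(1+\frac{\ln(1/\varepsilon)}{s\ln(s+1)}\Big)+3+\log_2M+3\ln\frac1\gamma+3\vartheta\Big].\tag{5.2}$$
*The hypothesis can always be met with $s=m-1$ and $R=1$.*

*Proof.* The last assertion holds because the $d_i$ take at most $m-1$ values, and unused numbers $D_j$ may be added.

Set $D_{s+1}=0$ and $b_j=8rD_j/w_-$. By (2.2) and (3.2), $e_0\le r\Lambda/w_-\le b_1$. Hence the sets
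$$\mathcal K_j=\{k<k_\varepsilon:\ b_{j+1}<e_k\le b_j\},\qquad1\le j\le s,$$
partition $\{0,\dots,k_\varepsilon-1\}$ into possibly empty blocks of consecutive indices. Let $h_j$ be the natural logarithm of the ratio of the first error in $\mathcal K_j$ to the last, with $h_j=0$ for an empty block. Since the errors are nonincreasing,
$$\sum_{j=1}^sh_j\le\ln(1/\varepsilon).\tag{5.3}$$

Fix $j$. The hypothesis gives $\nu(D_{j+1})\ge D_j/R$. So (4.3) with $d=D_{j+1}$ yields
$$e_{k+1}\le\frac{b_{j+1}}2+\Big(\frac{8R\chi^2}{b_j}+\frac{2\vartheta}{e_0}\Big)e_k^2\le\frac{b_{j+1}}2+\frac{a_j}2e_k^2,\qquad a_j=\frac M{\min\{b_j,e_0\}}.$$
Put $y_k=a_je_k$. Then $0<y_k\le M$ on $\mathcal K_j$. If both $k$ and $k+1$ lie in $\mathcal K_j$, then $b_{j+1}<e_{k+1}$, and therefore
$$y_{k+1}\le y_k^2.\tag{5.4}$$

Choose $\rho\in(0,1)$ and put $h=\ln(1/\rho)$. Call $k$ *slow* if $\rho_k>\rho$, and let $n_\rho$ be the total number of slow indices. Every other index of $\mathcal K_j$ belongs to one of two groups.

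First, suppose that $p\ge1$ indices in $\mathcal K_j$ are not slow and have $y_k>\rho$. At the last of them, $\rho<y_k\le M\rho^{p-1}$. Hence $p<2+(\ln M)/h$.

Second, the indices in $\mathcal K_j$ with $y_k\le\rho$, if any, form a block $\{k',\dots,k''\}$. By (5.4),
$$\exp(-h_j)\le y_{k''}/y_{k'}\le\rho^{\,2^{k''-k'}-1}.$$
This block therefore has at most $1+\log_2(1+h_j/h)$ elements.

Summing over $j$, and using (5.3) and the concavity of the logarithm, we obtain
$$k_\varepsilon\le n_\rho+s\Big[3+\frac{\ln M}h+\log_2\Big(1+\frac{\ln(1/\varepsilon)}{sh}\Big)\Big].$$
For $\rho=\exp(-\widehat\gamma)\ge1-\widehat\gamma$, there are no slow indices by (4.1). This gives (5.1).

If $\beta=0$, take $\rho=1/(s+1)$. Then $h\ge\ln2$ and $\ln(1+\rho)\ge1/(s+2)\ge1/(3s)$. Lemma 5.1 gives $n_\rho\le3s(\ln(1/\gamma)+\vartheta)$, and (5.2) follows. $\square$

**5.2. A matching lower bound.** We show that each of the $m-1$ scales can force the quadratic convergence to start again. Let $T_n$ be the $n\times n$ matrix with ones on the first subdiagonal and superdiagonal, and zeros elsewhere. Its eigenvalues lie in $[-2,2]$. The following lemma quantifies the fact that the first and last coordinate vectors are cyclic for $T_n$.

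**LEMMA 5.3.** *Let $Y\in\mathbb R^{n\times n}$, and let $y$ be its first or last column. Then*
$$|\operatorname{tr}Y|\le\binom{n+1}2\|y\|_2+\binom{n+1}3\|T_nY-YT_n\|_2.$$

*Proof.* Reversing the coordinates preserves $T_n$, so assume that $y$ is the first column. Let $y_a$ and $c_a$ be the columns of $Y$ and of $C=T_nY-YT_n$, and put $y_0=0$. Then
$$y_{a+1}=T_ny_a-y_{a-1}-c_a\qquad(1\le a<n).$$
Define $p_0=1$, $p_1(x)=x$ and $p_{j+1}(x)=xp_j(x)-p_{j-1}(x)$. Induction gives
$$y_a=p_{a-1}(T_n)y-\sum_{b=1}^{a-1}p_{a-1-b}(T_n)c_b.$$
Since $p_j(2\cos\phi)=\sin((j+1)\phi)/\sin\phi$, we have $\|p_j(T_n)\|_2\le j+1$. Thus $|Y_{aa}|\le\|y_a\|_2\le a\|y\|_2+\binom a2\|C\|_2$. Summing over $a$ proves the lemma. $\square$

**THEOREM 5.4.** *Suppose that $E^*=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $W=I+\alpha T_m$, where $0<\alpha<1/2$. For every $i$ with $d_i>0$, every exact step of Algorithm 1 satisfies*
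$$e_{k+1}\ge c\min\{d_i,\ e_k^2/d_i\},\qquad c=\frac{\alpha^2}{8m^7}.\tag{5.5}$$

*Proof.* We may assume $t=e_k>0$. Take the $u_a$ to be the coordinate vectors. Put $d=d_i$, $P=P_{k+1}$, $Z=P-P^*$ and $z_a=\|Zu_a\|_2^2=|Z_{aa}|$. Define $\zeta\ge0$ by
$$L(P)=\zeta^2\min\{d,\ \alpha^2t^2/d\}.$$
Since $\operatorname{tr}(WP)\le2m$, it suffices by (3.1) to prove $\zeta\ge1/(2m^3)$.

The numbers $d_a$ are nonincreasing for $a\le l$ and nondecreasing for $a\ge l+1$. Hence $J=\{a:d_a\le d\}$ is an interval containing $l$ and $l+1$, and one of its endpoints $b$ has $d_b=d$. Let $J'$ be the complement of $J$, and let $n=|J|\ge2$. By (2.3) and (3.2),
$$\sum_{d_a\ge d}z_a\le\frac{2L(P)}d\le2\zeta^2,\qquad \sum_{a\in J}(\lambda_a-\sigma)^2z_a\le dL(P)\le\alpha^2t^2\zeta^2.\tag{5.6}$$
We apply Lemma 5.3 to $Y=P_{JJ}-P^*_{bb}I_n$, where $P^*_{bb}\in\{0,1\}$. Three estimates are needed.

First, the column of $Y$ indexed by $b$ is the restriction of $Zu_b$ to $J$. By (5.6), its norm is at most $\sqrt2\,\zeta$.

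Second, $\operatorname{tr}Z=0$ implies $|\operatorname{tr}Z_{JJ}|\le\sum_{a\in J'}z_a\le2\zeta^2$. Since $J$ contains both $l$ and $l+1$, we have $1\le\operatorname{tr}P^*_{JJ}\le n-1$. Therefore $|\operatorname{tr}Y|\ge1-2\zeta^2$.

Third, write $[X,X']=XX'-X'X$. The projector $P$ commutes with $E^*+tW$, and $P^*$ commutes with $E^*$. Hence
$$\alpha t\,[T_m,P]=-[E^*-\sigma I,Z].$$
By the second inequality in (5.6), the $JJ$ block of the right side has Frobenius norm at most $2\alpha t\zeta$. On the other hand,
$$[T_m,P]_{JJ}=[T_n,Y]+(T_m)_{JJ'}P_{J'J}-P_{JJ'}(T_m)_{J'J}.$$
The matrix $(T_m)_{JJ'}$ has at most two nonzero entries. They equal one and lie in different rows and columns, so its norm is at most one. Also $\|P_{JJ'}\|_F=\|Z_{JJ'}\|_F\le\sqrt2\,\zeta$ by (5.6). Thus $\|[T_n,Y]\|_2\le(2+2\sqrt2)\zeta\le5\zeta$.

Lemma 5.3 now gives
$$1-2\zeta^2\le\Big(\sqrt2\binom{n+1}2+5\binom{n+1}3\Big)\zeta\le\Big(\frac{3\sqrt2}8+\frac56\Big)n^3\zeta\le\frac32m^3\zeta.$$
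If $\zeta<1/(2m^3)\le1/16$, the left side exceeds $127/128$ and the right side is less than $3/4$. This contradiction proves the theorem. $\square$

Theorem 5.4 allows an arbitrary spectrum, including $\delta=0$. Taking $d_i=\delta_+$ shows that the dependence on $1/\delta_+$ in Theorem 4.2 is necessary.

Let $\mathcal I(m,l,\kappa,\varepsilon)$ be the largest $k_\varepsilon$ over all exact runs of Algorithm 1 on problems (1.1) with $\lambda_1(W)/\lambda_m(W)\le\kappa$. We can now state the second main result.

**THEOREM 5.5.** *Let $\kappa>1$, and put*
$$\alpha=\frac{\kappa-1}{2(\kappa+1)},\qquad A=7+\log_2\frac{24}{\alpha^2}.$$
*For all $m>l\ge1$ and $0<\varepsilon<1$,*
$$-\log_2(2A)\ \le\ \frac{\mathcal I(m,l,\kappa,\varepsilon)}{m-1}-\log_2\Big(1+\frac{\ln(1/\varepsilon)}{(m-1)\ln m}\Big)\ \le\ 7+6\ln\kappa.\tag{5.7}$$
*The lower bound remains valid for the subclass of problems satisfying (1.2).*

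*Proof.* Put $s=m-1$. For the upper bound, use (5.2) with $R=1$ and $\theta=0$. By (2.1), $M\le16\kappa^2$ and $1/\gamma\le\kappa$. Hence $3+\log_2M+3\ln(1/\gamma)\le7+6\ln\kappa$.

For the lower bound, take $c$ from (5.5) and set
$$n=\Big\lfloor\log_2\Big(1+\frac{\ln(1/\varepsilon)}{s\ln(3/c)}\Big)\Big\rfloor.$$
Since $\ln(3/c)\le A\ln m$ and $A\ge1$,
$$n\ge\log_2\Big(1+\frac{\ln(1/\varepsilon)}{s\ln m}\Big)-\log_2(2A).$$
It is therefore enough to construct a run with $k_\varepsilon\ge sn$. We may assume $n\ge1$.

Let $q=c^{2^n-1}$ and $D_j=q^{j-1}$ for $1\le j\le s$. Define a strictly decreasing list by
$$\widehat\lambda_i=D_{s-l+i}\ \ (1\le i\le l),\qquad \widehat\lambda_{l+1}=0,\qquad \widehat\lambda_i=D_s-D_{m+1-i}\ \ (l+2\le i\le m).$$
Subtract a common constant so that the first $l$ entries sum to zero, and let $E$ be the resulting diagonal matrix. Take $W=I+\alpha T_m$, whose condition number is at most $(1+2\alpha)/(1-2\alpha)=\kappa$. Take $B=E+aW$, with $a$ large enough that $B$ is positive definite.

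Since $\max_{P\in\mathcal G}\operatorname{tr}(EP)=0$, we have $\psi^*=a$ and $E^*=E$. The spectral distances take exactly the values $D_1,\dots,D_s$, and $\delta=D_s>0$.

Let $P_0$ project onto the coordinates $\{2,\dots,l\}\cup\{m\}$. Then $L(P_0)=\Lambda\in[1,2]$ and $\operatorname{tr}(WP_0)=l$. Thus $c\le1/m\le e_0\le2$.

Define $x_0,\dots,x_{sn}$ by
$$x_{(j-1)n+i}=D_jc^{2^i-1}\qquad(1\le j\le s,\ 0\le i\le n).$$
The definitions agree at shared indices because $D_{j+1}=qD_j$. For $(j-1)n\le k<jn$, we have $x_k\le D_j$ and
$$x_{k+1}=c\min\{D_j,\ x_k^2/D_j\}.$$
The right side is nondecreasing as a function of $x_k\ge0$. Starting from $e_0\ge c=x_1$, induction with (5.5) gives $e_k\ge x_{k+1}$ for $0\le k<sn$. Consequently,
$$\frac{e_{sn-1}}{e_0}\ge\frac12c^{s(2^n-1)}>(c/3)^{s(2^n-1)}\ge\varepsilon,$$
where the last inequality follows from the choice of $n$. Hence $k_\varepsilon\ge sn$. $\square$

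The two proofs describe the same mechanism. While the error lies between two widely separated scales, the eigenvalues at the smaller scales act as one multiple eigenvalue, and the scaled error is squared at each step. At the next scale this cluster splits, and the squaring begins again.

The lower bound in (5.7) is informative only at high accuracy, when $\ln(1/\varepsilon)$ exceeds a multiple of $m\ln m$. It does not conflict with the small iteration counts observed in [18, 20]. Indeed, taking $s=1$ and $R=\Lambda/\delta_+$ in (5.2) bounds every exact run by
$$k_\varepsilon\le\log_2\big(1+\log_2(1/\varepsilon)\big)+\log_2(\Lambda/\delta_+)+7+6\ln\kappa,$$
with no explicit dependence on $m$ or $l$.

## 6. Practical implementations.

Rules (1.3) and (1.4) involve the exact eigenspace. Certifying them from a residual by the usual perturbation bounds requires division by the gap of $E_{\psi_k}$, which is at most $\omega e_k$ when $\delta=0$. Admissibility can be certified without such a division.

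Let $V$ be a computed orthonormal basis, let $[V,V_\perp]$ be orthogonal, and put $P=VV^T$. Define
$$G=(I-P)E_{\psi_k}V,\qquad \tau=\max\big\{0,\ \lambda_{\max}(V_\perp^TE_{\psi_k}V_\perp)-\lambda_{\min}(V^TE_{\psi_k}V)\big\}.$$
Subtracting $GV^T+VG^T$, whose spread is $2\|G\|_2$, makes $E_{\psi_k}$ block diagonal with respect to $P$. Adding $\tau P$ then makes $P$ dominant. Therefore accepting $V_{k+1}=V$ only when
$$2\|G\|_2+\tau\le\beta\,(\psi(V)-\psi_k),\qquad\beta>0,$$
produces a $(\beta,0)$-admissible sequence. Any upper bound on $\tau$ may be used in this test. In fixed precision, it can be enforced only until the increments reach the level of rounding errors.

The usual stopping test on $\Delta_k$ controls the true error, since $\widehat\gamma e_k\le\Delta_k\le e_k$. For the reduced regularized GFST of [20, Section 4], with within-class scatter matrix $S_w$ and regularization parameter $\mu$, the upper bounds apply with $m$ equal to the sample size and $\kappa=1+\|S_w\|_2/\mu$.

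## 7. Conclusions.

The trace ratio iteration converges Q-quadratically from every starting point without an eigenvalue gap. This holds for both the objective value and the distance to the solution set, under inexactness tolerances of the best possible orders. Clustered eigenvalues can delay convergence, and the extent of the delay is governed by the number of scales they occupy. In the worst case, the iteration takes $(m-1)\log_2\ln(1/\varepsilon)+O_{m,\kappa}(1)$ steps, for every $l$. We have not determined the best dependence on $\kappa$ of the additive term in (5.7).
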